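# Small integer linear reductions of shortest bibranchings to matroid intersection need large graphic or cographic minors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a digraph whose vertex set is partitioned into $S$ and $T$, a bibranching is an arc set through which $S$ reaches every vertex of $T$ and every vertex of $S$ reaches $T$. Takazawa reduced the shortest bibranching problem to valuated matroid intersection, using valuated matroids whose values are weights of optimal branchings.

We ask which other matroids can replace the branchings. We consider linear reductions to weighted matroid intersection. In these, the two matroids do not depend on the arc weights, the element weights are fixed integer combinations of the arc weights, and the optimal value is recovered exactly.

We prove that a minor-closed class of matroids admits linear reductions of polynomial size if and only if it contains all graphic matroids or all cographic matroids. For every other minor-closed class, the complete digraph on $n$ vertices with $|S|=1$ requires $2^{\Omega(n)}$ elements. Moreover, every polynomial-size linear reduction for this digraph has $M(K_k)$ or its dual as a minor, with $k=\Omega(n/\log^{3/2}n)$. This is optimal up to the logarithmic factor.

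**Keywords:** Shortest bibranching, Matroid intersection, Valuated matroid, Excluded minor, Lower bound

## 1 Introduction

Let $D=(V,A)$ be a digraph with $n$ vertices and $m$ arcs, and let $V$ be partitioned into nonempty sets $S$ and $T$. An *$S$-$T$ bibranching* is an arc set that contains a path from $S$ to each vertex of $T$ and a path from each vertex of $S$ to $T$. We assume that one exists. The *shortest bibranching problem* asks for one of minimum weight with respect to $w\in\mathbf R_+^A$. Its special cases include bipartite edge covers and, when $|S|=1$, arborescences.

Schrijver [17] introduced the problem, and Keijsper and Pendavingh [10] gave a combinatorial algorithm. Takazawa [20] explained its tractability by a reduction to valuated matroid intersection (see also [15]). His valuated matroids arise from optimal branchings by transformation through networks, so each evaluation is an arborescence computation. The problem also reduces to ordinary weighted matroid intersection [18]. Indeed, writing out those computations gives two graphic matroids (Proposition 8).

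It is natural to ask whether the reduction can be improved by using simpler matroids, possibly on a larger ground set. The weights must be handled in a restricted way, since otherwise a reduction could solve the problem itself. We adopt the following definition.

**A linear reduction for $(D,\{S,T\})$**

*Data:*
- two matroids $M^+$ and $M^-$ on a ground set $W$, and
- a matrix $\Lambda\in\mathbf Z^{W\times A}$ and a vector $\lambda\in\mathbf Z^A$.

*Requirement:* for every $w\in\mathbf R_+^A$, a shortest bibranching has weight
$$\lambda\cdot w+\min\{(\Lambda w)(X)\mid X\text{ is a common base of }M^+\text{ and }M^-\}.$$

The *size* of the reduction is $|W|$. The integers may be negative or arbitrarily large, and the matroids need not be representable or have short descriptions.

Let $D_n$ be the complete digraph on $n\ge3$ vertices with $|S|=1$. Call a matroid *$K_k$-free* if it has neither $M(K_k)$ nor $M^*(K_k)$ as a minor. Our main result is the following.

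**Theorem 1.** *There is an absolute constant $\varepsilon>0$ such that, for all $k\ge4$, every linear reduction for $D_n$ with two $K_k$-free matroids has size at least*
$$2^{\varepsilon n/(k\sqrt{\log k})}.$$

Thus polynomial size forces a minor with $k=\Omega(n/\log^{3/2}n)$. This is nearly optimal, because the matroids in Proposition 8 have rank $n$. Theorem 1 also determines which classes of matroids can be used.

**Theorem 2.** *Let $\mathcal M$ be a minor-closed class of matroids.*

1. *If $\mathcal M$ contains all graphic matroids or all cographic matroids, then every $(D,\{S,T\})$ has a linear reduction of size at most $4m$ with matroids in $\mathcal M$.*
2. *Otherwise, every linear reduction for $D_n$ with matroids in $\mathcal M$ has size $2^{\Omega(n)}$, where the constant depends on $\mathcal M$. Size $2^{O(n)}$ is attained if $\mathcal M$ contains the partition matroids.*

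The second case covers gammoids, base-orderable matroids, paving matroids and matroids of planar graphs. It also covers the class generated from all of these by duals and direct sums.

The closest earlier bounds concern dynamic programming. Exponential lower bounds for tropical circuits computing shortest arborescences are due to Jerrum and Snir [8]; see [6, 9] for later developments. Fiorini and Pashkovich [4] proved exponential bounds for uncapacitated flow formulations of matchings and tours, and proposed studying the expressive power of polymatroid intersection. General bounds on extension complexity cannot give Theorem 1, since spanning trees have a formulation of cubic size [12]. We know of no published superpolynomial bound for reductions of arborescences to matroid intersection.

Our proof attaches to each edge of $K_n$ a subset of the ground set, analogous to a tight cut in matching theory. These subsets define a chordal graph. We bound its cliques by a rectangle-counting argument, in which equations are split across a cut as in [4, Lemma 4]. We control its stable sets by valuated matroids. That part draws on Ingleton's idea of a complete class (see [1]) and its valuated version by Husić, Loho, Smith and Végh [7].

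Section 2 collects facts on matroids and valuated matroids. Section 3 gives the upper bounds, and Section 4 proves the lower bound. Section 5 contains concluding remarks.

## 2 Preliminaries

### 2.1 Matroids

We follow the terminology of [16] and denote the rank function by $\rho$. We write $X+u$ and $X-u$ for adding and removing an element, and we identify a set with its characteristic vector $y$. Disjoint sets are *skew* if their ranks add up to the rank of their union. A base $B$ *saturates* $Z$ if $|B\cap Z|=\rho(Z)$. Such bases are exactly the bases of $M|Z\oplus M/Z$.

We use the following standard facts [16, 18].

- **(M1)** The base polytope is given by $y(W)=\rho(W)$ and $y(X)\le\rho(X)$ for $X\subseteq W$. Its affine hull is given by $y(C)=\rho(C)$ for the components $C$. Every face is the base polytope of a direct sum of minors of $M$, which we call a *face of $M$*.
- **(M2)** For $a\in\mathbf Z_+^W$, put $X_j=\{u\mid a(u)\ge j\}$. The maximum weight of a base is $\sum_{j\ge1}\rho(X_j)$, and the minimum is $\sum_{j\ge1}(\rho(W)-\rho(W\setminus X_j))$.
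- **(M3)** The intersection of two base polytopes is integral. An integer weight vector splits as $a^++a^-$, with integer summands, so that the optimal common bases are exactly the sets that are $a^+$-optimal in the first matroid and $a^-$-optimal in the second [5].
- **(M4)** A connected matroid on $s$ elements that is not 3-connected is a 2-sum of two matroids isomorphic to minors of it. Their sizes are at least 3 and add up to $s+2$. Its bases correspond to the bases of their direct sum containing exactly one of the two base points.

Fix $k\ge4$. Since $M(K_k)$ is connected, $K_k$-freeness is preserved by minors, duals, direct sums and faces.

**Proposition 3.** *Suppose that all components of $M$ are 3-connected. An affine function whose set of values on the bases is $\{0,1\}$ agrees on the bases with $y(u)$ or $1-y(u)$ for some element $u$.*

*Proof.* Only one component can contribute a nonconstant term, so assume that $M$ is connected. Any two elements can be exchanged in some base. Hence the coefficients differ by integers, and we may shift them to be nonnegative integers with minimum 0. By (M2),
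$$\sum_{j\ge1}\bigl(\rho(X_j)+\rho(W\setminus X_j)-\rho(W)\bigr)=1.$$
By connectivity only $X_1$ is nonempty. By 3-connectivity, $X_1$ or its complement is a singleton. ∎

Suppose that $W$ is partitioned into two-element sets, called *pairs*. A set is *transversal* if it meets each pair exactly once.

**Proposition 4.** *Let $\mathcal Y\neq\emptyset$ be the set of transversal bases minimizing an affine function, and let $M'$ be the smallest face of $M$ containing $\mathcal Y$. Then $\mathcal Y$ is the set of transversal bases of $M'$. Its affine hull is given by the component equations of $M'$ and the equations $y(\pi)=1$ for the pairs $\pi$.*

*Proof.* By (M3), the convex hull of the transversal bases is the section of the base polytope by the pair equations. Its face $\operatorname{conv}\mathcal Y$ is therefore the section of the base polytope of $M'$. By minimality, this section meets the relative interior of that polytope. Now apply (M1). ∎

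### 2.2 Valuated matroids

A function $\varphi:2^W\to\mathbf R\cup\{+\infty\}$, not identically $+\infty$, is a *valuation* if $-\varphi$ is a valuated matroid. That is, for sets $X,Y$ of finite value and $u\in X\setminus Y$, some $v\in Y\setminus X$ satisfies
$$\varphi(X-u+v)+\varphi(Y+u-v)\le\varphi(X)+\varphi(Y).$$
We regard a matroid as the valuation that is 0 on its bases and $+\infty$ elsewhere. For $p\in\mathbf R^W$, the minimizers of $\varphi-p$ are the bases of a matroid, called a *cell* of $\varphi$. A valuation is *$K_k$-free* if all its cells are.

**Theorem 5** (Murota [13]). *If valuations $\varphi_1,\varphi_2$ are both finite on some set, then there is $p$ with $\arg\min(\varphi_1+\varphi_2)=\arg\min(\varphi_1-p)\cap\arg\min(\varphi_2+p)$.*

**Theorem 6** (Dress and Wenzel [3]). *If the sets on which a valuation is finite are the bases of a binary matroid, then the valuation agrees on them with an affine function.*

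We use six operations:

- taking a direct sum;
- adding an affine function;
- *dualizing*, which gives $X\mapsto\varphi(W\setminus X)$;
- *fixing* an element to be present or absent, and removing it;
- *linking* two elements $a,b$, which gives $\varphi'(X)=\min\{\varphi(X+a),\varphi(X+b)\}$ for $X\subseteq W-a-b$;
- *merging* $a,b$ into a new element $c$, which gives $\varphi'(X)=\varphi(X)$ and $\varphi'(X+c)=\min\{\varphi(X+a),\varphi(X+b)\}$ for $X\subseteq W-a-b$.

Each yields a valuation unless the result is identically $+\infty$. For the last two, this is a case of transformation through a network [14]. For $k=4$ and ordinary matroids, the next proposition is close to a theorem of Sims [19].

**Proposition 7.** *The six operations preserve $K_k$-freeness.*

*Proof.* The first three are immediate. After fixing an element, a cell is a minor of a cell of $\varphi$, as we see by giving that element a price of large absolute value. Merging amounts to adding $U_{2,3}$ on $\{a',b',c\}$ and linking $a,a'$ and $b,b'$. It remains to treat linking.

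Given prices $p$ on $W-a-b$, let $g(i)$ be the minimum of $\varphi-p$ over the sets containing exactly $i$ of $a,b$. The exchange property gives $2g(1)\le g(0)+g(2)$. A suitable common price for $a$ and $b$ therefore makes $i=1$ optimal. So every cell of $\varphi'$ is obtained by linking in a cell of $\varphi$.

Minors are taken by fixing elements, which commutes with linking. It thus suffices to prove the following: if linking $a,b$ in a matroid $M$ gives $M_0\in\{M(K_k),M^*(K_k)\}$, then $M$ has a minor isomorphic to $M_0$.

Let $\mathcal B_a$ consist of the bases $B$ of $M_0$ for which $B+a$ is a base of $M$, and define $\mathcal B_b$ likewise. These families cover the bases of $M_0$, and we are done if either contains them all. Assume that neither does.

The function that is 0 on $\mathcal B_a$ and 1 on the other bases of $M_0$ is a valuation, since it arises by charging 1 for $b$ and linking. By Theorem 6 and Proposition 3, it equals $y(c)$ or $1-y(c)$ for some $c$. The same applies to $\mathcal B_b$. These two functions are never both 1, whereas two distinct elements of $M_0$ show all four membership patterns. By symmetry we may therefore assume that
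$$\mathcal B_a=\{B\mid c\in B\},\qquad \mathcal B_b=\{B\mid c\notin B\}.$$

Suppose that $X+c$ and $X+d$ are distinct bases of $M_0$. Apply symmetric exchange to $a$ and the bases $X+c+a$ and $X+d+b$ of $M$. Since $X+c+b$ is not a base, both $X+a+b$ and $X+c+d$ are bases. As $c$ is neither a loop nor a coloop of $M_0$, we conclude that:

- if $X+c\in\mathcal B_a$, then $X+a+b$ is a base of $M$;
- if $B\in\mathcal B_b$, then $B+c$ is a base of $M$.

Conversely, let $X+a+b$ be a base of $M$ with $c\notin X$. Exchanging $a$ against a base $B+b$ with $B\in\mathcal B_b$ gives $X+d\in\mathcal B_b$ for some $d$. Then $X+d+c$ is a base of $M$. Exchanging $d$ against $X+a+b$ shows that $X+c+a$ or $X+c+b$ is a base. Hence $X+c$ is a base of $M_0$.

Thus $M/b\setminus c$ is $M_0$ with $c$ renamed $a$. ∎

## 3 Two linear reductions

The first reduction is a variant of the known ones [18, 20]. We include it to identify its matroids.

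**Proposition 8.** *Every $(D,\{S,T\})$ has a linear reduction of size at most $4m$ with two graphic matroids of rank $n$. It also has one of the same size with two cographic matroids.*

*Proof.* Arcs from $T$ to $S$ are never needed. Take one element of weight $w(a)$ for each arc $a$ inside $S$ or inside $T$. For each arc $a$ from $S$ to $T$, take three copies $a_S,a_T,a_1$ of weight $w(a)$ and a copy $a_0$ of weight 0. Let $M^+$ be the direct sum of:

- the graphic matroid of the arcs inside $S$ and the copies $a_S,a_0$, with $T$ shrunk to a vertex;
- the partition matroid that chooses one arc entering each vertex of $T$ from the arcs inside $T$ and the copies $a_T,a_1$.

Define $M^-$ by interchanging $S$ with $T$ and "entering" with "leaving". Both matroids are graphic.

In a common base, disregard the copies $a_0$. Each vertex of $T$ has an entering arc, and there is no cycle inside $T$. The symmetric statement holds for $S$. Hence these arcs form a bibranching of no greater weight.

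Conversely, a bibranching contains an arborescence $B_T$ from the shrunk set $S$ and a reversed arborescence $B_S$ to the shrunk set $T$. Represent an arc $a$ from $S$ to $T$ by $a_S$ if it lies only in $B_S$, by $a_T$ if it lies only in $B_T$, and by $a_0,a_1$ if it lies in both. With the other arcs of $B_S\cup B_T$, this gives a common base of weight $w(B_S\cup B_T)$.

For the cographic version, dualize both matroids, negate $\Lambda$, and absorb the total element weight in $\lambda$. ∎

The second reduction is the usual dynamic program over subsets.

**Proposition 9.** *The digraph $D_n$ has a linear reduction of size $O(n^22^n)$ with two partition matroids.*

*Proof.* Form an acyclic digraph on the sets $U$ with $S\subseteq U\subseteq V$. For each $u\in U$ and $v\notin U$, add an arc of weight $w(uv)$ from $U$ to $U+v$. Its paths from $S$ to $V$ describe exactly the arborescences. Split each internal node into an entering copy and a leaving copy, joined by an edge of weight 0. The paths become the perfect matchings of a bipartite graph. ∎

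## 4 Lower bound for linear reductions

Suppose that $D_n$ has a linear reduction of size $N$ with $K_k$-free matroids. Let $E$ be the edge set of $K_n$, and let $\mathrm{ST}_n$ be its spanning tree polytope. We shall use the following faces.

**(F)** Partition $V$ into classes. Let $I$ be a set of edges between distinct classes that forms a connected graph $\Gamma$ when the classes are shrunk. Require the edges of a fixed spanning tree in each class, and forbid all other edges outside $I$. This defines a face of $\mathrm{ST}_n$ whose trees, restricted to $I$, are exactly the spanning trees of $\Gamma$.

### 4.1 A formulation by one matroid

A *representation* consists of a matroid $M$ of rank $|W|/2$ on a set $W$ partitioned into pairs, together with integer affine functions $x_e$ $(e\in E)$. We require that $x=(x_e)$ map the transversal bases onto the spanning trees of $K_n$. For a union $Z$ of pairs, put
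$$\kappa(Z)=\rho(Z)-|Z|/2.$$
This function is nonnegative and submodular. We call $Z$ a *bottleneck* if $\kappa(Z)=1$.

**Proposition 10.** *There is a $K_k$-free representation with $|W|\le2N^3$ in which all components are 3-connected and $\kappa(Z)\ge1$ for every union of pairs $Z\ne\emptyset,W$.*

*Proof.* For $z\in\mathbf R_+^E$, give both orientations of $e$ the weight $z(e)$. The objective of the reduction becomes $\sum_e z(e)x_e(X)$ for certain integer affine functions $x_e$. Its minimum is the weight of a minimum spanning tree. Hence
$$\operatorname{conv}\{x(X)\mid X\text{ is a common base}\}+\mathbf R_+^E=\mathrm{ST}_n+\mathbf R_+^E.$$
By integrality, $x$ maps the common bases minimizing $\sum_e x_e$ onto the spanning trees. By (M3), these are the common bases of faces $M_1$ of $M^+$ and $M_2$ of $M^-$. Then $M_1\oplus M_2^*$, with corresponding elements paired, is a $K_k$-free representation.

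Choose a $K_k$-free representation minimizing $\sum_C|C|^3$, where $C$ ranges over the components. It has $|W|\le2N^3$. If a component were not 3-connected, we could split it by (M4) and pair the two base points. This would decrease the sum, because $3^3+(s-1)^3<s^3$ for $s\ge4$.

Suppose that $\kappa(Z)=0$ with $Z\ne\emptyset,W$. Then a transversal base is an arbitrary union of one of $M|Z$ and one of $M/Z$. Each $x_e$ takes only two values, so it depends on only one of these parts. Since $M(K_n)$ is connected, all $x_e$ depend on the same part. Discarding the other part decreases the sum. ∎

Fix such a representation. It has at least two pairs, since $K_n$ has at least three spanning trees.

**Proposition 11.** *For each $e\in E$ there are a bottleneck $Z_e$ and an affine function that agrees with $x_e$ on the transversal bases and is constant on the bases saturating $Z_e$.*

*Proof.* Apply (M3) to $x_e$, the matroid $M$, and the partition matroid of the pairs. This writes $x_e$ as a sum of two integer affine functions, one with minimum 0 on the bases and one with minimum 0 on the transversal sets. The latter is a nonnegative combination of coordinates plus an integer combination of the functions $y(\pi)-1$. Dropping these last terms gives a function $\sigma$ that is nonnegative on all bases and agrees with $x_e$ on the transversal ones.

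Obtain $\sigma'$ from $1-x_e$ in the same way. On the bases,
$$\sigma+\sigma'=1-\sum_\pi d_\pi(y(\pi)-1)$$
with integers $d_\pi$, which we may shift so that their minimum is 0. Let $Z^j$ be the union of the pairs with $d_\pi\ge j$. By (M2), the minimum of $\sigma+\sigma'$ is $1-\sum_{j\ge1}\kappa(Z^j)$. This is nonnegative, so there are two cases.

**Case 1** ($d$ indicates a bottleneck $Z$). Here $\sigma+\sigma'=\rho(Z)-y(Z)$, so $\sigma$ vanishes on the bases saturating $Z$.

**Case 2** ($d=0$). By Proposition 3, $\sigma$ is $y(u)$ or $1-y(u)$ on the bases. The pair containing $u$ has rank 2, so it is a bottleneck. Every base saturating it contains $u$. ∎

From now on, $x_e$ denotes the function given by Proposition 11, and $a_e\in\mathbf R^W$ is its coefficient vector. Thus
$$a_e(B)\text{ is the same for all bases }B\text{ saturating }Z_e. \tag{1}$$
By (M1), this means that $a_e$ is constant on each component of $M|Z_e$ and of $M/Z_e$.

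Passing to $M^*$ and complementing the bases preserves these properties, with each $Z_e$ replaced by its complement. Fix a pair $\pi_0$. We may then assume that
$$E'=\{e\mid Z_e\cap\pi_0=\emptyset\}$$
contains at least half of $E$. By submodularity, if two bottlenecks avoiding $\pi_0$ intersect, then their union and intersection are bottlenecks. We refer to this as *uncrossing*.

Define a graph $H$ on the vertex set $E'$ by joining $e$ and $f$ when $Z_e\cup Z_f$ is a bottleneck.

**Proposition 12.** *If $e$ and $f$ are distinct and nonadjacent in $H$, then $Z_e$ and $Z_f$ are disjoint and skew. The graph $H$ is chordal.*

*Proof.* Disjointness follows from uncrossing, and skewness from $\kappa(Z_e\cup Z_f)\ge2$.

Suppose that $Z_1,\dots,Z_l$ belong to an induced cycle with $l\ge4$. Uncrossing the unions of consecutive sets shows that $Z_1\cup Z_2\cup Z_3$ and $Z_3\cup\dots\cup Z_l\cup Z_1$ are bottlenecks. Their intersection is $Z_1\cup Z_3$, which gives a chord. ∎

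### 4.2 Cliques

**Proposition 13.** *The edges in any clique of $H$ have $O(\log|W|)$ end vertices in total.*

*Proof.* A minimal edge cover of a graph is a forest of stars, with at least half as many edges as vertices. It therefore suffices to consider a clique $J$ that is a forest of stars with $6h$ edges, and to prove $h=O(\log|W|)$.

Let $\mathcal L$ be generated from the sets $Z_e$ $(e\in J)$ by unions and intersections. By uncrossing, every nonempty union of generators is a bottleneck. Every member of $\mathcal L$ is an intersection of such unions, so every nonempty member is a bottleneck.

**Step 1: choosing a cut.** We find a nonempty $Z\in\mathcal L$ such that, for all $u\in Z$ and $v\notin Z$, both of the following sets have at least $h$ members:
$$J_1(u)=\{e\in J\mid u\in Z_e\text{ or }Z\cap Z_e=\emptyset\},$$
$$J_2(v)=\{e\in J\mid v\notin Z_e\text{ and }Z\cap Z_e\ne\emptyset\}.$$
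If some $2h$ generators share an element, let $Z$ consist of the elements lying in at least $h$ of these $2h$ sets.

Otherwise, each element lies in fewer than $2h$ generators. So each minimal nonempty member of $\mathcal L$ meets fewer than $2h$ of them. Add such members one at a time until their union $Z$ meets at least $3h$ generators. It then meets fewer than $5h$, and both bounds follow.

**Step 2: recording three elements.** Let $Y$ be a transversal base. Since $|Y\cap Z|=\rho(Z)-1$, we can choose $u$ and $v$ so that $(Y\cap Z)+u$ is a base of $M|Z$ and $(Y\setminus Z)-v$ is a base of $M/Z$.

Let $Z'$ be the union of the generators disjoint from $Z$. If $Z'\ne\emptyset$, then $(M/Z')|Z$ has rank $|Z|/2$, and we choose $u'$ so that $(Y\cap Z)+u-u'$ is a base of it. Otherwise put $u'=u$. We claim that
$$(u,v,u')\text{ determines }a_e(Y\cap Z)\text{ for }e\in J_1(u),\text{ and }a_e(Y\setminus Z)\text{ for }e\in J_2(v). \tag{2}$$
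In each case we build a base saturating $Z_e$ by adding a set independent of $Y$, and then apply (1).

- If $u\in Z_e$, add to $(Y\cap Z)+u$ a fixed base of $M/Z$ saturating $Z_e\setminus Z$. The two parts contain $|Z\cap Z_e|/2+1$ and $|Z_e\setminus Z|/2$ elements of $Z_e$.
- If $Z\cap Z_e=\emptyset$, then $(Y\cap Z)+u-u'$ is independent in $(M/Z_e)|Z$, which also has rank $|Z|/2$. Add fixed bases of $M|Z_e$ and $M/(Z\cup Z_e)$.
- If $e\in J_2(v)$, add to $(Y\setminus Z)-v$ a fixed base of $M|Z$ saturating $Z\cap Z_e$. The counts are as in the first case.

**Step 3: counting.** Let $\mu$ be a partition of $J$ into $3h$ two-element sets, which we call *couples*. Give each star a center. Apply (F) with one class for the two leaves of each couple and one class for all other vertices. On this face, $x_e+x_f=1$ for every couple $\{e,f\}$, and all $2^{3h}$ resulting patterns occur.

Let $\mathcal Y_\mu$ be the set of transversal bases mapped to this face, and let $M_\mu$ be the smallest face of $M$ containing them. The rank of $Z$ in $M_\mu$ is at most $|Z|/2+1$. Hence, as $Y$ ranges over $\mathcal Y_\mu$, the vector
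$$\bigl(|Y\cap Z\cap C|\bigr)_{C\text{ a component of }M_\mu}$$
takes at most $|W|$ values: it falls short of the vector of ranks by at most one unit in total. Classify the members of $\mathcal Y_\mu$ by this vector and by $(u,v,u')$.

Let $Y$ and $Y'$ be in the same class. By Proposition 4, $(Y\cap Z)\cup(Y'\setminus Z)$ lies in the affine hull of $\mathcal Y_\mu$. It therefore satisfies $x_e+x_f=1$ for every couple. Comparing it with $Y'$ shows that $(a_e+a_f)(Y\cap Z)$ is constant on the class.

Call a couple *split* if it can be written as $\{e,f\}$ with $e\in J_2(v)$ and $f\in J_1(u)$. For such a couple, (2) now shows that $x_e$ is constant on the class. Let $s_\mu(u,v)$ be the number of split couples. A class realizes at most $2^{3h-s_\mu(u,v)}$ patterns, so
$$1\le|W|^2\sum_{u\in Z,\ v\notin Z}2^{-s_\mu(u,v)}. \tag{3}$$

Choose $\mu$ uniformly at random, and fix $u,v$. For $\lfloor h/4\rfloor$ rounds, reveal the partner of a member of $J_2(v)$ whose partner is not yet known. In each round there are fewer than $6h$ candidates, and at least $h/2$ of them lie in $J_1(u)$. So each round gives a split couple with conditional probability at least $1/12$. Taking expectations in (3), we obtain
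$$1\le|W|^4(23/24)^{\lfloor h/4\rfloor}.\qquad∎$$

### 4.3 Stable sets

We first show that the edges of a stable set can be treated as elements of a valuated matroid.

**Proposition 14.** *Let $I$ be a stable set of $H$, and let $\gamma\in\mathbf R^W$. Put*
$$g(\xi)=\min\{\gamma(Y)\mid Y\text{ is a transversal base and }x_e(Y)=\xi(e)\text{ for all }e\in I\}.$$
*There is a $K_k$-free valuation $\varphi$ on $\{e^0,e^1\mid e\in I\}$ such that $\varphi(\{e^{\xi(e)}\mid e\in I\})=g(\xi)$ for all $\xi\in\{0,1\}^I$.*

*Proof.* Throughout the proof, $e$ and $f$ range over $I$. Put $W_0=W\setminus\bigcup_eZ_e$, and call the components of the matroids $M|Z_e$ *pieces*. For $f\ne e$, skewness makes $M|Z_f$ a restriction of $M/Z_e$. Hence, by (1), every $a_e$ is constant on every piece.

**Step 1: absorbing the pairs inside $Z_e$.** For a piece $Q\subseteq Z_e$ and $X\subseteq Q$, define
$$\tau_Q(X)=\min\{\gamma(X\cup X')\mid X'\text{ is a base of }M|(Z_e\setminus Q),\ X\cup X'\text{ is transversal in }Z_e\}.$$
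This is finite only if $|X|=\rho(Q)-1$.

To construct $\tau_Q$, start from $M|(Z_e\setminus Q)$ with weights $\gamma$ and link the pairs inside it. Dualize, and rename each remaining element as its mate. Then add a copy of $U_{1,2}$ for each pair inside $Q$, and add the weights on $Q$. By Proposition 7, $\tau_Q$ is a $K_k$-free valuation or is identically $+\infty$.

Call a base $Y$ *admissible* if it is transversal in $W_0$ and $|Y\cap Z_e|=\rho(Z_e)-1$ for all $e$. It saturates every piece in $Z_e$ except one, which we denote by $Q_e(Y)$. Define its *cost* as
$$\gamma(Y\cap W_0)+\sum_e\tau_{Q_e(Y)}\bigl(Y\cap Q_e(Y)\bigr).$$
Then, for every $\xi\in\mathbf R^I$,
$$g(\xi)\text{ is the minimum cost of an admissible base with }(x_e(Y))_{e\in I}=\xi. \tag{4}$$
Indeed, a transversal base $Y$ is admissible and has cost at most $\gamma(Y)$. Conversely, in an admissible base of finite cost, replace the elements in the saturated pieces by the sets $X'$ attaining the values of $\tau$. This gives a transversal base whose weight is that cost, and it changes no $x_e$.

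**Step 2: making $a_e$ vanish outside $Z_e$.** We modify the matroid once for each $e$, keeping $W_0$ and its pairs and weights unchanged. We maintain $K_k$-freeness, pairwise skewness, (1) and (4).

Let $R_1,\dots,R_q$ be the components of $M/Z_e$, and put
$$M'=\bigoplus_{j=1}^q M|(Z_e\cup R_j),$$
with a separate copy of $Z_e$ in each summand. The new $Z_e$ is the union of these copies. They inherit the functions $\tau_Q$ and the entries of all the vectors $a_f$.

Every summand is a restriction of $M$, so $K_k$-freeness and skewness persist. Property (1) for $e$ is immediate.

Let $f\ne e$. Since $M|Z_f=(M/Z_e)|Z_f$, we have $M'|Z_f=M|Z_f$, and $Z_f\setminus R_j$ is skew to $Z_e\cup R_j$ in $M$. Thus the $j$th summand of $M'/Z_f$ is a restriction of $M/Z_f$. This proves (1) for $f$.

To verify (4), let $Y$ be admissible in $M$. The set $Y\setminus Z_e$ spans $M/Z_e$ with one element to spare, and this excess lies in a unique $R_j$. Put $Y\cap Z_e$ in the $j$th copy and a base of $M|Z_e$ in every other copy. Together with $Y\setminus Z_e$, this is an admissible base of $M'$.

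Conversely, an admissible base of $M'$ saturates all copies except one, say the $j$th. Delete the other copies. What remains is a base of $M|(Z_e\cup R_j)$ together with a base of $M/(Z_e\cup R_j)$, and hence an admissible base of $M$.

Both constructions preserve the cost. They shift each $a_f(Y)$ by a constant, because $a_f$ is constant on pieces. So (4) holds after we adjust the constant terms of the functions $x_f$.

Finally, subtract from $a_e$, throughout the $j$th summand, its value on $R_j$, and adjust the constant term again. Now $a_e$ vanishes outside $Z_e$, and later modifications keep it so.

**Step 3: constructing $\varphi$.** After Step 2, the value of $x_e$ on an admissible base depends only on $Q_e(Y)$. Call a piece *active* if it equals $Q_e(Y)$ for an admissible $Y$ of finite cost. Label it by $x_e(Y)$, which is 0 or 1 by (4). Both labels occur in each $Z_e$. Fix a base of each inactive piece. Requiring these bases does not affect (4).

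For an active piece $Q$, take a new element $p_Q$ and define, for $X\subseteq Q$,
$$\psi_Q(X+p_Q)=\tau_Q(X),\qquad \psi_Q(X)=\min_{u\in X}\tau_Q(X-u)-m_Q.$$
Choose $m_Q$ so that the minimum of $\psi_Q$ over the bases of $M|Q$ is 0. This number is finite because $Q$ is active. Up to an affine function, $\psi_Q$ arises from $\tau_Q\oplus U_{1,|Q|+1}$ by merging the two copies of each element of $Q$. So it is $K_k$-free.

For a set $P$ of the new elements, put
$$\varphi_0(P)=\min_Y\Bigl\{\gamma(Y\cap W_0)+\sum_{Q\text{ active}}\psi_Q\bigl((Y\cap Q)\cup(P\cap\{p_Q\})\bigr)\Bigr\}.$$
Here $Y$ ranges over the bases that are transversal in $W_0$ and contain the fixed bases of the inactive pieces.

To construct $\varphi_0$, take the direct sum of the dual of the current matroid and all $\psi_Q$. Add an affine function, fix the elements of the inactive pieces, link the pairs of $W_0$, and link the two copies of each element of an active piece. Hence $\varphi_0$ is a $K_k$-free valuation.

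Suppose that $P$ selects one piece in each $Z_e$. The finite terms in the minimum then come from admissible bases whose unsaturated pieces are the selected ones. The bases of the other active pieces can be chosen freely, and they contribute 0 at the optimum. So $\varphi_0(P)$ is the minimum cost of such an admissible base.

Merge the elements $p_Q$ for the pieces in $Z_e$ with label $i$ into one element $e^i$. By (4), the resulting valuation is as required. ∎

We next find the forbidden minor. Put $t=3k+2$.

**Proposition 15.** *If the common bases of $M_1$ and $M_2$ are exactly the spanning trees of $K_t$, then $M_1$ or $M_2$ has a restriction isomorphic to $M(K_k)$.*

*Proof.* Every forest is independent in both matroids. For a nonempty vertex set $U$, let $E[U]$ be the set of edges inside $U$. Call $U$ *$i$-tight* if $E[U]$ has rank $|U|-1$ in $M_i$.

Singletons and the whole vertex set are tight for both $i$. For every other $U$, the inequality $y(E[U])\le|U|-1$ defines a facet of $\mathrm{ST}_t$. By (M3), it is a rank inequality of some $M_i$, up to positive scaling and adding a multiple of the cardinality equation. Both coefficient vectors are nonconstant 0-1 vectors, so they coincide. Thus every $U$ is 1-tight or 2-tight.

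If $U$ and $U'$ intersect, then $E[U]\cup E[U']$ contains a spanning tree of $U\cup U'$. By submodularity, a nonempty intersection of $i$-tight sets is therefore $i$-tight.

It suffices to find a $k$-set all of whose nonempty subsets are $i$-tight for the same $i$. Every cycle on that set is then dependent in $M_i$.

Take two disjoint $k$-sets. If neither works for $i=1$, they contain sets $U_1$ and $U_2$, respectively, that are not 1-tight. Choose $v_j\notin U_j$ in the smallest 1-tight set containing $U_j$. Every superset of $U_j$ avoiding $v_j$ is then 2-tight. Take a third $k$-set, disjoint from the first two and from $\{v_1,v_2\}$. Each of its nonempty subsets $U$ equals $(U\cup U_1)\cap(U\cup U_2)$, and so is 2-tight. ∎

**Proposition 16.** *For any partition of $V$ into $t$ classes, no stable set of $H$ contains an edge between every two classes.*

*Proof.* Suppose otherwise, and let $I$ be a stable set with exactly one edge between every two classes. By (F), we can choose $\gamma$ in Proposition 14 so that the minimizers of $g$ are the spanning trees of $K_t$.

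Apply Theorem 5 to $\varphi$ and the partition matroid of the pairs $\{e^0,e^1\}$. Every element occurs in some minimizer, so the resulting cell of the partition matroid contains all transversal sets. We obtain a $K_k$-free matroid whose transversal bases encode exactly the spanning trees of $K_t$. Let $M_0$ be its smallest face containing these bases.

Substitute $y(e^1)=\xi(e)$ and $y(e^0)=1-\xi(e)$. By Proposition 4, the component equations of $M_0$ define the hyperplane $\xi(I)=t-1$. So one of them has all coefficients equal to $1$ or all equal to $-1$. That component is $\{e^1\mid e\in I\}$ or $\{e^0\mid e\in I\}$.

Hence $M_0$ is a direct sum $M^1\oplus M^0$ on these two sets. The spanning trees of $K_t$ are then the common bases of the $K_k$-free matroids $M^1$ and $(M^0)^*$, contrary to Proposition 15. ∎

### 4.4 Proofs of Theorems 1 and 2

We use two classical results. A chordal graph has a *simplicial* vertex, that is, one whose neighbors form a clique [2]. A simple graph with no $K_t$ minor has average degree $O(t\sqrt{\log t})$ [11, 21].

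*Proof of Theorem 1.* By Propositions 10 and 13, there is an integer $L=O(\log N)$ such that the edges of any clique of $H$ have at most $L$ end vertices. We may assume that $n\ge10L$, since otherwise we are done.

Partition $V$ into at most $2n/L$ groups of size at most $L$. Discard from $E'$ the edges inside groups. At least $n(n-1)/4-nL/2\ge n^2/8$ edges remain.

Repeatedly select an edge that is simplicial in the remaining induced subgraph of $H$. Delete it, its neighbors in $H$, and all edges joining the same two groups. Each round deletes at most $2L^2$ edges, so at least $n^2/(16L^2)$ edges are selected.

The selected edges form a stable set of $H$. On the groups, they form a simple graph of average degree at least $n/(16L)$. A $K_t$ minor in this graph would contradict Proposition 16: take its branch sets as classes, and assign the unused groups arbitrarily. Therefore $n/L=O(k\sqrt{\log k})$. ∎

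*Proof of Theorem 2.* The upper bounds are Propositions 8 and 9. Every graphic matroid is a minor of $M(K_k)$ for large $k$. So if $\mathcal M$ omits a graphic matroid and a cographic matroid, then all its members are $K_k$-free for one fixed $k$. Theorem 1 applies. ∎

## 5 Concluding remarks

We have shown that, among linear reductions of polynomial size, the graphic matroids behind the branching functions of [20] cannot be avoided except by dualizing them. This holds already for arborescences with symmetric weights.

Valuations that are independent of $w$ give no further power. Suppose that the minimum in the definition is replaced by
$$\min_X\{(\Lambda w)(X)+\varphi^+(X)+\varphi^-(X)\}$$
for fixed valuations $\varphi^\pm$. Scaling $w$ toward 0 shows that it suffices to use the minimizers of $\varphi^++\varphi^-$. By Theorem 5, these are the common bases of two cells. Hence Theorem 1 also holds for such reductions to valuated matroid intersection, when both valuations are $K_k$-free.

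Our results concern the size of reductions and give no bound on running time. They do not apply to reductions that first process the weights nonlinearly. We leave open whether the integrality of $\Lambda$ and $\lambda$ can be dropped, and whether the dependence on $k$ in Theorem 1 is close to optimal for intermediate $k$.
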